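# A Short Proof of the Optimality Bound for Potts Energy with Hierarchical Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical fusion approximately minimizes a Potts energy with $k$ labels using $k-1$ max-flow computations arranged in a binary tree. Veksler showed that, for nonnegative energy terms and a tree of minimum height, the approximation factor is $O(\log k)$. We give a short, self-contained proof. It rests on one inequality: from a child to its parent, the energy touching any fixed set of pixels grows by at most the weight of that set's boundary. Adding this inequality along leaf-to-root paths gives the factor $2D$ for a tree of height $D$, as in the original analysis. One further comparison gives $2D-1$, which is tight whenever both subtrees of the root reach depth $D$.

## 1. Introduction

Potts energy is a standard model for piecewise constant labelings of an image. The expansion algorithm [1] minimizes it within a factor of 2, but this guarantee requires running to convergence. Veksler [7] showed that a single pass of hierarchical fusion over a minimum-height binary tree on the $k$ labels already gives a factor of $O(\log k)$. As usual, both factors presuppose nonnegative energy terms. Our subject is the proof of the second result, Theorem 1 of [7].

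That proof attaches a region to every node of the tree, namely the pixels whose optimal labels lie below the node. The regions split as one descends. The argument therefore has to track their interiors, the boundaries between siblings, and the boundaries inherited from ancestors. It expands the top three levels, applies the result recursively, and counts how often each boundary has appeared.

We avoid this accounting by never splitting a region. We take the pixels that have one optimal label $\alpha$ and keep this set fixed on the whole path from leaf $\alpha$ to the root. At the leaf, the set pays exactly its unary cost in the optimal solution. Each fusion then adds at most the weight of its boundary, which is the same number at every step. Summing over $\alpha$ finishes the proof.

The complete argument is Lemma 1 and Theorem 1, and it uses no outside result. Secs. 3.3 and 3.4 are supplements on the sharp constant and on the iterative version of the algorithm.

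## 2. Related Work

### 2.1. Potts Energy

Let $(P,E)$ be a finite graph of pixels, and let $\mathcal L=\{1,\dots,k\}$ with $k\ge2$. The Potts energy of a labeling $\boldsymbol x\in\mathcal L^P$ is $f(\boldsymbol x)=U(\boldsymbol x)+V(\boldsymbol x)$, where

$$U(\boldsymbol x)=\sum_{p\in P}f_p(x_p),\qquad V(\boldsymbol x)=\sum_{\{p,q\}\in E}w_{pq}\,[x_p\ne x_q].$$

Throughout, the unary costs $f_p(\alpha)$ and the weights $w_{pq}$ are nonnegative real numbers. Hard constraints are represented by large finite costs. We write $\boldsymbol x^*$ for a global minimizer of $f$.

### 2.2. Expansion Algorithm

An $\alpha$-expansion changes the labels of some set of pixels to $\alpha$. Boykov, Veksler and Zabih [1] analyze a labeling that no expansion improves. For each $\alpha$, they paste $\alpha$ onto the region $\{p: x_p^*=\alpha\}$ and cancel the terms that do not touch that region. Then they sum over $\alpha$. Our regions, the cancellation and the final sum all come from their proof.

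### 2.3. Fusion Algorithm

A fusion move [6] minimizes $f$ over

$$Fuse(\boldsymbol x,\boldsymbol x')=\{\boldsymbol z:\ z_p\in\{x_p,x'_p\}\text{ for all }p\in P\}.$$

If $\boldsymbol x$ and $\boldsymbol x'$ have no label in common, an edge whose endpoints choose from different labelings always pays its full weight. The binary problem is then submodular, and one max-flow computation solves it [4, 7]. This matters only for the running time.

### 2.4. Hierarchical Fusion Algorithm

Hierarchical fusion is due to Kumar and Koller [5] and Delong et al. [2]. We use the binary version, Algorithm 5 of [7]. Fix a binary tree with root $r$ whose leaves are the labels. Its height $D$ is the largest number of edges on a leaf-to-root path. A node with one child would only copy a labeling, so we take every non-leaf node to have two children. The tree in [7] has minimum height, $D=\lceil\log_2k\rceil$.

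**Algorithm 1: HIERARCHICAL FUSION**

1. At each leaf $\alpha$, let $\boldsymbol x^\alpha$ assign $\alpha$ to every pixel.
2. At each non-leaf node $j$, once its children $a,b$ are done, let $\boldsymbol x^j$ be any minimizer of $f$ over $Fuse(\boldsymbol x^a,\boldsymbol x^b)$.
3. Return $\boldsymbol x^r$.

The closest earlier analysis is that of [7], which credits its strategy to [1, 2]. It too compares the labeling at a node with one obtained by pasting in labels from its children. Dokania and Kumar [3] analyze a higher-order variant of the algorithm by induction over the tree. In both [3] and [7], the region under study depends on the node. Our change is to paste from a single child onto a set that does not depend on the node.

## 3. Analysis with Fixed Regions

We first bound the effect of one fusion and deduce the optimality bound. We then sharpen the constant and treat the iterative algorithm.

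### 3.1. One Fusion Step

For $S\subseteq P$, let $f_S$ collect the energy terms that involve at least one pixel of $S$:

$$f_S(\boldsymbol x)=\sum_{p\in S}f_p(x_p)+\sum_{\substack{\{p,q\}\in E\\ \{p,q\}\cap S\ne\emptyset}}w_{pq}\,[x_p\ne x_q].$$

Let $\delta(S)$ be the total weight of the edges with exactly one endpoint in $S$.

**Lemma 1.** *If $c$ is a child of $j$, then for every $S\subseteq P$,*

$$f_S(\boldsymbol x^j)\le f_S(\boldsymbol x^c)+\delta(S).$$

*Proof.* Let $\boldsymbol z$ equal $\boldsymbol x^c$ on $S$ and $\boldsymbol x^j$ elsewhere. It is a fusion of the labelings at the children of $j$, so $f(\boldsymbol x^j)\le f(\boldsymbol z)$. The terms that do not touch $S$ cancel, leaving $f_S(\boldsymbol x^j)\le f_S(\boldsymbol z)$. The sums $f_S(\boldsymbol z)$ and $f_S(\boldsymbol x^c)$ differ only on edges with exactly one endpoint in $S$, and on each such edge by at most its weight. □

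### 3.2. Optimality Bounds

**Theorem 1.** *For a Potts energy with nonnegative terms and a binary label tree of height $D$, the output of Alg. 1 satisfies*

$$f(\boldsymbol x^r)\le U(\boldsymbol y)+2D\,V(\boldsymbol y)\quad\text{for every labeling }\boldsymbol y. \tag{1}$$

*In particular, for a tree of minimum height, $f(\boldsymbol x^r)\le2\lceil\log_2k\rceil\, f(\boldsymbol x^*)$.*

*Proof.* Let $P^\alpha=\{p:y_p=\alpha\}$. The constant labeling $\boldsymbol x^\alpha$ has no pairwise cost. Applying Lemma 1 with $S=P^\alpha$ at each of the at most $D$ steps from leaf $\alpha$ to the root therefore gives

$$f_{P^\alpha}(\boldsymbol x^r)\le\sum_{p\in P^\alpha}f_p(\alpha)+D\,\delta(P^\alpha). \tag{2}$$

Sum over $\alpha$. The left sides total at least $f(\boldsymbol x^r)$, since every energy term touches some $P^\alpha$. The right sides total $U(\boldsymbol y)+2D\,V(\boldsymbol y)$, since an edge lies on the boundary of two regions if $y_p\ne y_q$, and of none otherwise. This proves Eq. 1. Taking $\boldsymbol y=\boldsymbol x^*$ gives the last claim. □

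This establishes Theorem 1 of [7], including the explicit factor of twice the tree height in Eq. 14 of that paper.

### 3.3. The Sharp Constant

At the root we can paste all the regions at once, so that the last step pays for each boundary edge only once. This saving is also implicit in the boundary count of [7].

**Proposition 1.** *Eq. 1 holds with $2D-1$ in place of $2D$.*

*Proof.* Let $c(\alpha)$ be the child of $r$ whose subtree contains $\alpha$. Let $\boldsymbol z$ equal $\boldsymbol x^{c(\alpha)}$ on $P^\alpha$ for each $\alpha$. This labeling is a candidate in the fusion at $r$. In $f(\boldsymbol z)$, the edges between different regions cost at most $V(\boldsymbol y)$. Every other term lies within one region $P^\alpha$ and occurs in $f_{P^\alpha}(\boldsymbol x^{c(\alpha)})$. Hence

$$f(\boldsymbol x^r)\le f(\boldsymbol z)\le V(\boldsymbol y)+\sum_\alpha f_{P^\alpha}(\boldsymbol x^{c(\alpha)}).$$

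Stopping the path in Eq. 2 at $c(\alpha)$ bounds the last sum by $U(\boldsymbol y)+2(D-1)V(\boldsymbol y)$. □

**Proposition 2.** *Suppose both subtrees of the root contain a leaf at depth $D$. For every $\varepsilon\in(0,1)$ there is a Potts energy on two pixels with $f(\boldsymbol x^*)=1$ and $f(\boldsymbol x^r)=1+2(1-\varepsilon)(D-1)$.*

*Proof.* Take pixels $p,q$ with $w_{pq}=1$, and write labelings as pairs $(x_p,x_q)$. Choose leaves $\alpha$ on the left and $\beta$ on the right, both at depth $D$. For a left label $\gamma$, let $t(\gamma)\in\{0,\dots,D-1\}$ be the number of steps from $\alpha$ up to the lowest common ancestor of $\alpha$ and $\gamma$. Set

$$f_p(\gamma)=(1-\varepsilon)\,t(\gamma),\qquad f_q(\gamma)=3D-t(\gamma).$$

Define the costs of right labels in the same way, using $\beta$ and exchanging $p$ with $q$. A labeling that gives $q$ a left label or $p$ a right label costs more than $2D$. Every other labeling cuts the edge, so $(\alpha,\beta)$ is optimal, with energy 1.

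We claim that each node in the left subtree stores a constant labeling whose label maximizes $t$ among the leaves of that node's subtree. This holds at the leaves. Inductively, a node fuses $(\gamma,\gamma)$ and $(\gamma',\gamma')$ with $t(\gamma')-t(\gamma)\in\{0,1\}$. If the difference is 0, the mixed labelings cost 1 more than the constant ones. If it is 1, then $(\gamma,\gamma)$, $(\gamma,\gamma')$ and $(\gamma',\gamma)$ cost more than $(\gamma',\gamma')$ by $\varepsilon$, $\varepsilon$ and 2, respectively. This proves the claim, and the right subtree is symmetric.

The root thus fuses two constant labelings, each with $t=D-1$. Giving $p$ the left label and $q$ the right one costs $1+2(1-\varepsilon)(D-1)<2D$, so this is the output. □

For $k=2^D$ and the complete binary tree, the worst-case factor is therefore exactly $2\log_2k-1$.

The example also explains the rounding in Theorem 1. In [7] the height is written as $\log_2k$, and the factor as $2\log_2k$. For a minimum-height tree on ten labels split five and five at the root, the ratio approaches $7>2\log_2 10$. So the rounding cannot simply be dropped. The $O(\log k)$ statement is unaffected.

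### 3.4. Iterative Hierarchical Fusion

The iterative algorithm of [7] sets the weights of the currently cut edges to zero and runs Alg. 1 again. Proposition 1 of [7] shows that the energy does not increase, by repeating the proof of the main theorem. Since Eq. 1 allows any $\boldsymbol y$, here it is a direct consequence.

**Corollary 1.** *Given a labeling $\boldsymbol y$, obtain $g$ from $f$ by setting $w_{pq}=0$ whenever $y_p\ne y_q$. The output $\boldsymbol x^g$ of Alg. 1 on $g$ satisfies $f(\boldsymbol x^g)\le f(\boldsymbol y)$.*

*Proof.* Under $g$, the labeling $\boldsymbol y$ has no pairwise cost, so Eq. 1 gives $g(\boldsymbol x^g)\le U(\boldsymbol y)$. The removed weights total $V(\boldsymbol y)$. Hence $f(\boldsymbol x^g)\le g(\boldsymbol x^g)+V(\boldsymbol y)\le f(\boldsymbol y)$. □

## 4. Conclusions

The logarithmic bound for hierarchical fusion follows from tracking each region of the optimal labeling along a single path of the label tree. In the factor $2D$, the $D$ counts the fusions on that path and the 2 counts the endpoints of an edge.

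Our argument charges all boundary edges at the same worst-case rate. It therefore does not reproduce the informal advice in [7] on ordering the leaves, which comes from the finer accounting there. Propositions 1 and 2 show that this accounting is not needed to determine the worst-case factor for a complete binary tree.

## References

[1] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(11):1222–1239, 2001.

[2] A. Delong, L. Gorelick, O. Veksler, and Y. Boykov. Minimizing energies with hierarchical costs. *International Journal of Computer Vision*, 100(1):38–58, 2012.

[3] P. K. Dokania and M. P. Kumar. Parsimonious labeling. arXiv:1507.01208, 2015.

[4] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 26(2):147–159, 2004.

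[5] M. P. Kumar and D. Koller. MAP estimation of semi-metric MRFs via hierarchical graph cuts. In *Conference on Uncertainty in Artificial Intelligence*, pages 313–320, 2009.

[6] V. Lempitsky, C. Rother, S. Roth, and A. Blake. Fusion moves for Markov random field optimization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 32(8):1392–1405, 2010.

[7] O. Veksler. Efficient parallel optimization for Potts energy with hierarchical fusion. In *IEEE Conference on Computer Vision and Pattern Recognition*, pages 887–895, 2015.
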